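# Interweaving is asymptotically equivalent to optimal partial noncentering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs sampler for a latent variable model can be accelerated by interweaving its centered and noncentered parametrizations, or by tuning a working parameter that interpolates between them. We prove that in large samples these two remedies produce the same Markov chain. In any regular model, without Gaussian, conjugate or group structure, the kernel of the ancillarity-sufficiency interweaving strategy (ASIS) merges in total variation with that of the best partially noncentered sampler. Its matrix rate of convergence obeys the sum rule $I-J_{\rm ASIS}=(I-J_{\rm CP})+(I-J_{\rm NCP})$. Both facts follow from an explicit limit for any finite sequence of block-specific, data-dependent reparametrizations. We verify the conditions for stochastic volatility and related state space models. For the scale of the AR(1) plus noise model, the data-dependent scheme of Tan (2023) is shown to be strictly faster than ASIS at every parameter value, and its advantage over all interweavings of data-free schemes is unbounded.

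## 1. Introduction

A data augmentation sampler draws latent variables $x$ given a parameter $\theta$ and data $y$, and then updates $\theta$ while some function of $(\theta,x)$ is held fixed. The choice of this function can change the efficiency by orders of magnitude. The centered parametrization (CP) holds $x$ fixed. The noncentered parametrization (NCP) writes $x=T_\theta z$, where the law of $z$ is free of $\theta$, and holds $z$ fixed. Neither dominates the other (Gelfand, Sahu and Carlin, 1995; Papaspiliopoulos, Roberts and Sköld, 2007).

There are two standard ways of combining them. Partial noncentering introduces a working parameter that interpolates between the CP and NCP (Meng and van Dyk, 1997; Papaspiliopoulos, Roberts and Sköld, 2003). Its optimal value has to be derived model by model, as Tan (2023) and Wang et al. (2026) do for Gaussian state space models. The ancillarity-sufficiency interweaving strategy (ASIS; Yu and Meng, 2011) needs no tuning. It updates $\theta$ under both parametrizations in turn without redrawing the latent variables, and it is now routine for stochastic volatility (SV) models (Kastner and Frühwirth-Schnatter, 2014).

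The rate of convergence of ASIS is known only in special cases. Yu and Meng (2011) bound it by the geometric mean of the two individual rates, multiplied by a maximal correlation. When the parameters form a group and carry a Haar prior, they identify ASIS with the optimal parameter expanded sampler of Liu and Wu (1999); see also Hobert and Román (2011). In that case the sum rule below can be anticipated from the theory of parameter expanded EM (Liu, Rubin and Wu, 1998). Nakakita et al. (2025) treat the mean of a Gaussian random effects model, where the CP and NCP rates add to one and ASIS gives independent draws. Tan (2023) found experimentally that a block-specific reparametrization (BSR) strategy, whose working parameters depend on the data, often beats ASIS. This raises the question of where interweaving stands among the partially noncentered schemes.

### 1.1 Main results

Let $J$ denote the large-sample matrix rate of convergence of a sampler, so that $I-J$ is its speed. We show that

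$$I-J_{\rm ASIS}=(I-J_{\rm CP})+(I-J_{\rm NCP})\tag{1}$$

in every regular model (Theorem 2). We also show that ASIS is asymptotically the same chain as the partially noncentered sampler with the optimal working matrix (Theorem 3). Interweaving therefore performs the optimization automatically, and it achieves nothing beyond it.

These results come from a formula for the rate of an arbitrary succession of reparametrized updates (Theorem 1). In Section 3 we apply them to state space models and explain the advantage of BSR. Section 4 extends (1) to deeper hierarchies and, up to a factor of two, to finite samples. All proofs are in the Supplement.

### 1.2 Large-sample analysis of Gibbs samplers

For a single augmentation, the link between the Gibbs sampler and the fraction of missing information is due to Sahu and Roberts (1999) for Gaussian targets. It was made rigorous for independent observations or groups by Kamatani (2014) and Ascolani and Zanella (2024). As in those works, the sample size tends to infinity before the number of iterations, and conditional distributions are sampled exactly.

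Interweaving poses a further difficulty. Each update changes the augmented data of the other schemes, so it is not a Gibbs sampler in any fixed system of coordinates. We handle this by following likelihood ratios along paths made of moves from different schemes. The argument draws on ideas of Sweeting (1980), who deduced normality of the score from convergence of second derivatives, and of Le Cam and Yang (1988), who studied local asymptotic normality under loss of information.

## 2. Rate of convergence of interweaving strategies

For each sample size $n$, let $(x,y)$ have law $P_\theta$ with positive density $p(x,y|\theta)$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^d$. The data are generated at $\theta_0$. The prior density $\pi$ is proper, and it is continuous and positive at $\theta_0$.

A *scheme* consists of a $d\times d_j$ matrix $B_j$ of rank $d_j$, which selects the block to be updated, and a transformation $x=T_j(\theta,\alpha_j,y)$. The transformation is a bijection in $\alpha_j$, and it and its inverse are jointly measurable. We require $(\alpha_j,y)$ to have a positive density $q_j(\alpha_j,y|\theta)$ with respect to a measure free of $\theta$. Consider $k$ schemes such that $B=(B_1,\dots,B_k)$ has rank $d$.

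**Algorithm 1** (one iteration).

1. Draw $x$ from $p(x|\theta,y)$.
2. For $j=1,\dots,k$:
   - (a) Compute $\alpha_j$ from $(\theta,x,y)$.
   - (b) Draw $\theta'\in\theta+B_j\mathbb R^{d_j}$ with density proportional to $\pi(\theta')q_j(\alpha_j,y|\theta')$.
   - (c) Replace $(\theta,x)$ by $(\theta',T_j(\theta',\alpha_j,y))$.

Each step preserves the joint posterior. Algorithm 1 includes ordinary data augmentation, ASIS, componentwise interweaving and BSR.

### 2.1 General schemes

Let $S_0=\nabla_\theta\log p(y|\theta)$, and regard $S_j=B_j^T\nabla_\theta\log q_j$ as a function of $(\theta,x,y)$. Let $D_j$ denote differentiation with respect to $h$ when $\theta$ moves to $\theta+B_jh$ with $(\alpha_j,y)$ fixed. A sequence $\theta_n$ is *local* if $\sqrt n(\theta_n-\theta_0)$ is bounded. We use three conditions.

**(A1)** $\lim_{R\to\infty}\limsup_n \mathrm E_{\theta_0}\mathrm P(\sqrt n\|\theta-\theta_0\|>R\mid y)=0$.

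**(A2)** $S_0$ is continuously differentiable in $\theta$. There is a positive definite matrix $I_{\rm obs}$ such that, for every local sequence, $S_0/\sqrt n$ is tight under $P_{\theta_n}$ and $\mathrm E_{\theta_n}\|n^{-1}\nabla_\theta S_0+I_{\rm obs}\|\to0$.

**(A3)** For $1\le i,j\le k$, $S_i$ is continuously differentiable along the moves of scheme $j$. There are matrices $G_{ij}$ such that, for every local sequence, $S_i/\sqrt n$ is tight under $P_{\theta_n}$ and $\mathrm E_{\theta_n}\|n^{-1}D_jS_i+G_{ij}\|\to0$.

In (A2) and (A3), all functions are evaluated at $\theta_n$. These are laws of large numbers. They do not assume independence, a central limit theorem or any relation among the $G_{ij}$.

Put $\hat\theta=\theta_0+(nI_{\rm obs})^{-1}S_0(\theta_0)$ and $u=\sqrt n(\theta-\hat\theta)$. Let $(u,u')$ be two consecutive draws of a sampler in stationarity. We say that the sampler has *rate matrix* $J$ if the law of $(u,u')$ given $y$ converges in total variation, in $P_{\theta_0}$-probability, to

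$$u\sim \mathrm N(0,I_{\rm obs}^{-1}),\qquad u'|u\sim \mathrm N(Ju,\;I_{\rm obs}^{-1}-JI_{\rm obs}^{-1}J^T).\tag{2}$$

If the error for two draws is $\delta$, telescoping shows that the error for $t+1$ consecutive draws is at most $(2t+1)\delta$. Hence the distance from the posterior after $t$ iterations, averaged over the starting point, converges to that of the autoregression (2). The geometric rate of the latter is the spectral radius of $J$, which we call the *rate* of the sampler.

**Theorem 1.** *Assume (A1)–(A3). Then $G=(G_{ij})$ is symmetric and $G\succeq B^TI_{\rm obs}B$. Let $L$ be the block lower triangular part of $G$, including the diagonal blocks. Algorithm 1 has rate matrix*

$$J=I-BL^{-1}B^TI_{\rm obs}.\tag{3}$$

For one scheme with $B=I$, (3) is the matrix rate of the EM algorithm. For several schemes it has the Gauss–Seidel form familiar from Gaussian Gibbs samplers (Roberts and Sahu, 1997). The proof identifies $G_{ij}$ as the limiting covariance of the normalized scores of schemes $i$ and $j$.

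### 2.2 Ancillarity-sufficiency interweaving strategy

Suppose now that $p(x,y|\theta)=p(x|\theta)p(y|x)$. The CP has $\alpha=x$ and block $I$. The NCP has $x=T_\theta z$ and block $B_N$, with

$$q_N(z,y|\theta)=p(z|\theta)\,p(y|T_\theta z),$$

where $p(z|\theta)$ does not change when $\theta$ moves within the block. The usual case is $B_N=I$, and a smaller block allows some parameters to stay centered. Write $I_C=G_{CC}$, $I_N=G_{NN}$ and

$$A=I_C^{-1}+B_NI_N^{-1}B_N^T.$$

**Theorem 2.** *Assume (A1)–(A3) for the CP and NCP. Then $G_{CN}=0$, and ASIS, in either order, has rate matrix $J_{\rm ASIS}=I-AI_{\rm obs}$. In particular, (1) holds when $B_N=I$.*

The identity $G_{CN}=0$ is a local counterpart of Basu's theorem. The irrelevance of the order was observed empirically by Kastner and Frühwirth-Schnatter (2014).

For a scalar parameter, ASIS is strictly faster than both parametrizations, but its speed is at most twice that of the better one. It also beats *alternating* the two samplers with a fresh draw of $x$ in between, since

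$$J_{\rm NCP}J_{\rm CP}=J_{\rm ASIS}+(1-J_{\rm CP})(1-J_{\rm NCP}).$$

In two dimensions, the factor of two and the advantage over alternating can both fail. Take a Gaussian prior and $n$ independent copies of $x\sim\mathrm N(X\theta,I)$, $y|x\sim \mathrm N(x,\operatorname{diag}(1,1,c^2,c^{-2}))$. Let the rows of $X$ be $(\sqrt2,0)$, $(0,\sqrt2)$, $c^{1/2}a_1^T$ and $c^{-1/2}a_2^T$, where $a_1,a_2$ are unit vectors at an angle of $60^\circ$. As $c\to\infty$, the two speed matrices tend to $(I-a_1a_1^T)/2$ and $(I-a_2a_2^T)/2$. The CP and NCP rates then tend to 1, while the ASIS rate tends to $3/4$. The product $J_{\rm NCP}J_{\rm CP}$ has limiting trace $17/16$ and determinant $1/4$, so alternating has the smaller rate $(17+\sqrt{33})/32\approx0.711$. Large gains from interweaving thus arise when the two parametrizations are slow in different directions.

### 2.3 Optimal partial noncentering

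Let $\tilde\theta$ be a local sequence of pilot values and let $W$ be a $d_N\times d$ working matrix. Define the partially noncentered parametrization (PNCP), with block $I$, by

$$x=T_{\lambda(\theta)}\alpha,\qquad \lambda(\theta)=\tilde\theta+B_NW(\theta-\tilde\theta),\tag{4}$$

where $\lambda(\theta)$ is reset to $\tilde\theta$ if it falls outside $\Theta$. When $B_N=I$, the choices $W=0$ and $W=I$ give the CP and NCP. For a location $\mu$ or a log scale $\log\sigma$, (4) reduces to the familiar $\alpha=x-w\mu$ or $\alpha=x/\sigma^a$, up to a fixed transformation. Unlike those forms, (4) makes sense for any noncentering.

**Theorem 3.** *Under the conditions of Theorem 2, the Gibbs sampler based on (4) has rate matrix $J_W=I-I_W^{-1}I_{\rm obs}$, where*

$$I_W=(I-B_NW)^TI_C(I-B_NW)+W^TI_NW\;\succeq\;A^{-1}\;\succeq\; I_{\rm obs}.$$

*Moreover $I_W=A^{-1}$ if and only if $W=W^{\rm opt}=I_N^{-1}B_N^TA^{-1}$. Consequently, for every fixed $t$, the total variation distance between the laws of $t$ consecutive stationary draws of $\theta$ from ASIS and from the PNCP with $W^{\rm opt}$ tends to zero in probability.*

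No choice of $W$ therefore has a smaller rate than ASIS. The theorem also holds if $\tilde\theta$ is a $\sqrt n$-consistent estimator rounded to the grid $n^{-1/2}\mathbb Z^d$, with $W$ a continuous function of $\tilde\theta$.

For a location parameter with additive noise, $A^{-1}\succeq I_{\rm obs}$ is the inequality $1/I_{\rm obs}\ge1/I_C+1/I_N$ of Stam (1959), and $J_{\rm ASIS}$ is its relative deficit. The next result shows that the deficit vanishes exactly for the conjugate models of Diaconis and Ylvisaker (1979).

**Corollary 1.** *Let $(x_i,y_i)$, $i\le n$, be independent and identically distributed with $x_i=\theta+z_i\in\mathbb R$, and assume the conditions of Theorem 2. Then $J_{\rm ASIS}=0$ if and only if, for some functions $b,t,\psi$ and constants $m>0$ and $t_0$,*

$$p(y_i|x_i)=b(y_i)e^{x_it(y_i)-\psi(x_i)},\qquad p(x_i|\theta_0)\propto e^{m\{t_0x_i-\psi(x_i)\}}.$$

Besides the normal model, this covers the scale of a Poisson-gamma model, with $x_i$ the log intensity.

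## 3. State space models

Consider

$$y_t=x_t+\epsilon_t,\qquad x_{t+1}=\mu+\phi(x_t-\mu)+\sigma_\eta\eta_t,\tag{5}$$

for $t=1,\dots,n$, where $(x_t)$ is stationary, $|\phi|<1$ and the $\eta_t$ are independent standard normal. The $\epsilon_t$ are independent of each other and of $(x_t)$. They have a known density $e^{-V}$ with $V\in C^2(\mathbb R)$ and

$$\mathrm E\{\epsilon_t^8+V'(\epsilon_t)^2+V''(\epsilon_t)^2\}<\infty.$$

Put $\iota=\mathrm EV'(\epsilon_t)^2$ and $\gamma=\iota\sigma_\eta^2$. For Gaussian noise, $\gamma$ is the signal-to-noise ratio. After taking logarithms, the SV model has $\log\chi^2_1$ noise with $\iota=1/2$, and the stochastic conditional duration model has log exponential noise with $\iota=1$. Both satisfy the assumptions exactly, with no mixture approximation.

### 3.1 All parameters are unknown

Let $\theta=(\mu,\nu,\phi)$ with $\nu=\log\sigma_\eta$. For the NCP, take $z$ to be the standardized innovations of $(x_t)$.

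**Theorem 4.** *For model (5), conditions (A1)–(A3) hold for the CP and NCP at every $\theta_0$, with*

$$I_C=\operatorname{diag}\Big(\frac{(1-\phi)^2}{\sigma_\eta^2},\,2,\,\frac1{1-\phi^2}\Big),\qquad 
I_N=\begin{bmatrix}\iota&0&0\\0&\frac{\gamma}{1-\phi^2}&\frac{\gamma\phi}{(1-\phi^2)^2}\\[2pt]0&\frac{\gamma\phi}{(1-\phi^2)^2}&\frac{\gamma(1+\phi^2)}{(1-\phi^2)^3}\end{bmatrix}.$$

*They also hold, with the corresponding submatrices, if some parameters are known or a scheme updates only some of them.*

Restricting the NCP to $(\mu,\nu)$ gives the usual noncentering $(x_t-\mu)/\sigma_\eta$. With the full block, (4) standardizes the innovations at the shrunken value $\lambda(\theta)$. This is a PNCP that acts on the persistence $\phi$, a construction suggested as future work by Tan (2023). Its optimal working matrix $(I_C+I_N)^{-1}I_C$ is explicit and depends on the noise only through $\iota$.

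### 3.2 Unknown scale parameter

Suppose that only $\nu$ is unknown, and write $\operatorname{cov}(x)=\sigma_\eta^2\Lambda^{-1}$. For Gaussian noise, the scheme used by BSR (Tan, 2023, Theorem 3) can be written as

$$x=\mu\mathbf 1+C(y-\mu\mathbf 1)+\sigma_\eta^a\alpha,\qquad a=1-\frac{\operatorname{tr}\Gamma}{n},\qquad C=\Gamma-\frac2a\Gamma(I-\Gamma),\tag{6}$$

where $\Gamma=\gamma(\gamma I+\Lambda)^{-1}$ is evaluated at $\theta_0$. Define

$$s_\gamma(\omega)=\frac{\gamma}{\gamma+|1-\phi e^{i\omega}|^2},\qquad m_r(\gamma)=\frac1{2\pi}\int_{-\pi}^{\pi}s_\gamma(\omega)^r\,d\omega.$$

With $b=1+\gamma+\phi^2$ and $\kappa=(b^2-4\phi^2)^{1/2}$, we have $m_1(\gamma)=\gamma/\kappa\le\sqrt\gamma$ and $m_2(\gamma)=\gamma^2b/\kappa^3$.

**Theorem 5.** *For any noise in (5),*

$$1-J_{\rm ASIS}\le m_1(\gamma/2)\{1+2(1-\phi^2)/\gamma\}.\tag{7}$$

*For Gaussian noise and all $\gamma>0$, $|\phi|<1$,*

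$$J_{\rm ASIS}=1-\frac{\gamma b(\gamma+2-2\phi^2)}{\kappa^3},\qquad J_{\rm BSR}=\frac{b-\kappa}{2b-\kappa}<\min\Big(\frac12,\,J_{\rm ASIS}\Big).$$

The value of $J_{\rm BSR}$ agrees with the approximate EM rate in Theorem 5 of Tan (2023). In the supplement to that article, the scheme with $C=0$ and the best exponent $a$ appears as a sub-optimal alternative to (6). Theorem 3 shows that this alternative is ASIS.

If $|\phi|\to1$ with $\operatorname{var}(x_t)$ fixed, the right side of (7) is $O\{(1-\phi^2)^{1/2}\}$. Hence ASIS becomes arbitrarily slow for the SV model as the sampling frequency increases. For Gaussian noise with $\phi=0.99$ and $\gamma=0.02$, the rates of the CP, NCP, ASIS and BSR are $0.965$, $0.930$, $0.894$ and $0.462$.

One might hope to close the gap with better transformations, or with more of them. This is impossible unless they involve the data. Call a scheme *data-free* if $x=T_\theta\alpha$, where $T_\theta$ is a diffeomorphism of $\mathbb R^n$ that is jointly $C^2$ in $(\theta,\alpha)$ and does not depend on $y$.

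**Theorem 6.** *Let Algorithm 1 use any fixed number of data-free schemes that satisfy (A3), with $S_j^2/n$ uniformly integrable under $P_{\theta_0}$. Then $1-J\le I_{\rm obs}/m_1(\gamma/2)$. For Gaussian noise,*

$$1-J\le\frac{4\gamma}{(1-|\phi|)^2}.$$

The bound does not depend on the number of schemes and vanishes as $\gamma\to0$, whereas BSR always has speed above $1/2$. The dependence on $y$ in (6) is therefore necessary.

### 3.3 Real data

For a scalar autoregression, the inefficiency factor is $\mathrm{IF}=(1+J)/(1-J)$. Thus (1) says that $1/(\mathrm{IF}+1)$ is additive. Table 1 applies this rule to the scale parameter in all five real datasets of Tan (2023). Those samplers also update mixture indicators and two other parameters, so the comparison is only illustrative.

**Table 1.** Inefficiency factors reported by Tan (2023), and the value for ASIS predicted from the NCP and CP.

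| Data | NCP | CP | Predicted | ASIS | BSR |
|---|---|---|---|---|---|
| Danish krone | 97 | 143 | 57 | 64 | 43 |
| New Zealand dollar | 189 | 461 | 134 | 129 | 72 |
| US dollar | 123 | 354 | 91 | 78 | 28 |
| Consumer price index | 50 | 37 | 21 | 26 | 19 |
| IBM durations | 259 | 311 | 141 | 135 | 88 |

## 4. Extensions

### 4.1 Multilevel models

Let $\theta=x^0\to x^1\to\dots\to x^k=y$ be a Markov hierarchy. For $1\le l<k$, suppose $x^l=T_l(x^{l-1},z^l)$, where $T_l$ is a bijection in $z^l$ and the $z^l$ are independent with laws free of $\theta$. Scheme $j$ updates all of $\theta$ with $(z^1,\dots,z^{j-1},x^j,\dots,x^{k-1})$ fixed. Let $J_j$ be its rate matrix when used alone.

**Corollary 2.** *Under (A1)–(A3), interweaving these $k$ schemes in any order gives $I-J=\sum_{j=1}^k(I-J_j)$.*

### 4.2 Finite samples

Consider the *mixture* sampler, which at each iteration uses one of two schemes chosen by a fair coin. By (1), ASIS has twice its limiting speed. The following result needs no regularity conditions.

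**Theorem 7.** *Take any two schemes, any data with a proper posterior, and any nonconstant square integrable $f(\theta)$ whose autocorrelations are summable under both samplers. The inefficiency factors of the interwoven and mixture samplers satisfy*

$$\tfrac14(\mathrm{IF}_{\rm mix}+1)\le \mathrm{IF}_{\rm int}+1\le \mathrm{IF}_{\rm mix}+1.$$

The sum rule corresponds to the factor $1/2$, so it is never wrong by more than a factor of two. Related comparisons of cycles and mixtures, at the level of spectral gaps, are given by Chlebicka, Łatuszyński and Miasojedow (2025) and Mak and Hobert (2026).

## 5. Conclusion

In large samples, interweaving adds the speeds of the centered and noncentered samplers and reproduces the best partial noncentering between them. Tuning a working matrix of the form (4) cannot improve on its rate. Recentering at a function of the data can, and for the AR(1) plus noise model no interweaving of data-free schemes is a substitute.

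Theorems 1–6 describe the region where the posterior concentrates. They do not determine the $L^2$ spectral gap at fixed $n$, which may be governed by the tails. All our results assume exact draws of the latent states. It remains open how (1) changes when the states are only partly refreshed, as in auxiliary mixture sampling, although Table 1 suggests that it stays a useful approximation.

# Supplement

## S1. Local expansions

Write $\zeta=(\theta,x,y)$ and $\Delta_j=S_j/\sqrt n$, and stack $\Delta_1,\dots,\Delta_k$ into $\Delta$. The *move* $(j,h)$ takes $\zeta$ to the state with $\theta'=\theta+B_jh/\sqrt n$ and the same $(\alpha_j,y)$. Its log ratio is $\log q_j(\alpha_j,y|\theta')-\log q_j(\alpha_j,y|\theta)$. A *path* is a succession of moves $(j_1,h_1),\dots,(j_m,h_m)$. Let $\zeta'$ be its endpoint and $\ell$ the sum of its log ratios. For nonrandom increments and $F\ge0$,

$$\mathrm E_\theta\{e^\ell F(\zeta')\}=\mathrm E_{\theta'}F(\zeta).\tag{S1}$$

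For one move this is the definition of a likelihood ratio, and for a path it follows by iteration.

In this section, probabilities refer to $P_{\theta_n}$ for a local sequence, and increments are bounded nonrandom sequences. A limit that holds along all such sequences is uniform on bounded sets.

**Lemma S1.** *Under (A3), every path satisfies*

$$\Delta_i(\zeta')=\Delta_i(\zeta)-\sum_rG_{ij_r}h_r+o_P(1),$$

$$\ell=\sum_r\Big\{h_r^T\Big(\Delta_{j_r}(\zeta)-\sum_{s<r}G_{j_rj_s}h_s\Big)-\tfrac12h_r^TG_{j_rj_r}h_r\Big\}+o_P(1),$$

*and $e^\ell$ is uniformly integrable. Under (A2), the same holds for the observed likelihood, with $\Delta_0$ and $I_{\rm obs}$ in place of $\Delta_j$ and $G_{ij}$.*

*Proof.* Consider one move $(j,h)$. For $s\in[0,1]$, let $\zeta_s$ and $\ell_s$ be the endpoint and log ratio of $(j,sh)$, and put

$$e(\zeta)=\sum_i\|n^{-1}D_jS_i(\zeta)+G_{ij}\|.$$

We have $d\ell_s/ds=h^T\Delta_j(\zeta_s)$ and $d\Delta_i(\zeta_s)/ds=n^{-1}D_jS_i(\zeta_s)h$. Both expansions therefore follow if $\int_0^1e(\zeta_s)\,ds\to0$ in probability.

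Fix $\delta\in(0,1)$ and $M$, and suppose $\|\Delta_j(\zeta)\|\le M$. Until $\int_0^se(\zeta_r)\,dr$ reaches $\delta$, the two differential equations give $\ell_s\ge-c$, with $c$ independent of $n$. By (S1) and (A3),

$$\mathrm P\Big(\int_0^1e(\zeta_s)\,ds\ge\delta,\ \|\Delta_j\|\le M\Big)\le\frac{e^c}\delta\int_0^1\mathrm E\{e^{\ell_s}e(\zeta_s)\}\,ds=\frac{e^c}\delta\int_0^1\mathrm E_{\theta_n+sB_jh/\sqrt n}\,e(\zeta)\,ds\to0.$$

Since $\Delta_j$ is tight, this proves the expansions for one move.

In particular $\ell$ is tight. By (S1), $P_{\theta_n}(\zeta'\in F)\le P_{\theta_n}(\ell<-c)+e^cP_{\theta'}(F)$ for any event $F$. Hence a remainder that is $o_P(1)$ under $P_{\theta'}$ is still $o_P(1)$ when evaluated at $\zeta'$, and the expansions for paths follow by induction.

Finally, let $\ell^-$ be the log ratio of the reversed path, so that $\ell^-(\zeta')=-\ell(\zeta)$. By (S1), $\mathrm E(e^\ell;\ell>c)=P_{\theta'}(\ell^-<-c)$. Tightness of $\ell^-$ gives uniform integrability. The observed likelihood is the special case without latent variables. ∎

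**Lemma S2.** *Under (A2) and (A3), $G$ is symmetric and $\Delta\Rightarrow\mathrm N(0,G)$. Moreover $G\succeq B^TI_{\rm obs}B$, and the law of $\Delta-B^T\Delta_0$ given $y$ converges weakly, in probability, to $\mathrm N(0,G-B^TI_{\rm obs}B)$.*

*Proof.* We first prove a general fact. Let $R_n$ be tight and let $M$ be symmetric. Suppose that for each $h$ there are uniformly integrable $Z_n>0$ with

$$\mathrm E(Z_n|\mathcal F_n)=1,\qquad\log Z_n=h^TR_n-\tfrac12h^TMh+o_P(1).$$

Then $M\succeq0$, and the conditional law $\nu_n$ of $R_n$ given $\mathcal F_n$ tends to $\mathrm N(0,M)$ in probability.

Indeed, the random measures $\nu_n$ are tight. Let $\nu$ be a subsequential limit in distribution and put $e_h(r)=\exp(h^Tr-h^TMh/2)$. As $e_h\wedge c$ is bounded and continuous,

$$\mathrm E\Big|\int(e_h\wedge c)\,d\nu-1\Big|\le\limsup_n\mathrm E(Z_n-c)_+,$$

and the right side vanishes as $c\to\infty$. So, almost surely, $\int e_h\,d\nu=1$ for all rational $h$. The moment generating function of $\nu$ is then $\exp(h^TMh/2)$, which proves the fact.

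Now take the path $(1,h_1),\dots,(k,h_k)$, with $Z_n=e^\ell$ and trivial $\mathcal F_n$. Each $G_{jj}$ is symmetric, being a limit of Hessians. By Lemma S1, $\Delta$ is asymptotically normal with a covariance that agrees with $G$ on and below the block diagonal. The opposite order of moves gives agreement above the diagonal. Hence $G$ is symmetric and is the limiting covariance.

Let $\ell_0=\log p(y|\theta')-\log p(y|\theta_n)$, where $\theta'=\theta_n+Bh/\sqrt n$, and take $Z_n=e^{\ell-\ell_0}$. Moves do not change $y$, so (S1) gives $\mathrm E(Z_n|y)=1$. Uniform integrability follows from

$$\mathrm E(Z_n;Z_n>c)\le\mathrm P(\ell_0<-c')+e^{c'}\mathrm E(e^\ell;e^\ell>ce^{-c'}).$$

By Lemma S1, the fact applies with $R_n=\Delta-B^T\Delta_0$ and $M=G-B^TI_{\rm obs}B$. ∎

## S2. General schemes

Let $\Pi_n$ be the law of $\zeta$ when $y$ is generated at $\theta_0$ and $(\theta,x)$ is drawn from the posterior. With $t=\sqrt n(\theta-\theta_0)$, Bayes' formula gives

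$$\Pi_n(dt,dx,dy)=\frac{\pi(\theta)}{N_n(y)}\,dt\,P_\theta(dx,dy),\qquad N_n(y)=\int\pi(\theta)\frac{p(y|\theta)}{p(y|\theta_0)}\,dt.\tag{S2}$$

Suppose the log ratio of a move with increment $h$ satisfies

$$\ell^h=h^TZ-\tfrac12h^THh+o_P(1),\quad Z\text{ tight},\quad e^{\ell^h}\text{ uniformly integrable},\tag{S3}$$

along local sequences. On $\{\|Z\|\le M\}$, the difference $e^{\ell^h}-\exp(h^TZ-h^THh/2)$ tends to zero in $L^1$. Its $L^1$ norm is bounded for bounded $h$. By Fubini's theorem and dominated convergence,

$$\int_{\|h\|\le R}\big|e^{\ell^h}-\exp(h^TZ-\tfrac12h^THh)\big|\,dh=o_P(1)\quad\text{for every }R.\tag{S4}$$

Applied to the observed likelihood at $\theta_0$, this shows that $1/N_n$ is tight under $P_{\theta_0}$. Condition (A1) has not been used so far.

**Lemma S3.** *Assume (A1) and (A2).*

*(a) A function of $\zeta$ that is $o_P(1)$, or tight, along all local sequences has the same property under $\Pi_n$.*

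*(b) Suppose a scheme satisfies (S3) with $H$ positive definite, and its step is applied to $\zeta\sim\Pi_n$. Then the law of the increment $h$ given $\zeta$ is within $o_P(1)$ of $\mathrm N(H^{-1}Z,H^{-1})$ in total variation.*

*Proof.* (a) The event $\{\|t\|\le R,\ N_n\ge\delta\}$ has $\Pi_n$-probability close to one for large $R$ and small $\delta$. On this event, (S2) bounds $\Pi_n$ by a constant multiple of $dt\,P_\theta$.

(b) The increment has density proportional to $\pi(\theta+B_jh/\sqrt n)e^{\ell^h}$. By (a), (S4) and continuity of $\pi$, the two laws merge after conditioning on $\|h\|\le R$. The old and new values of $\theta$ are both posterior draws, so the increment is tight by (A1). The normal law is tight because $Z$ is. Now let $R\to\infty$. ∎

*Proof of Theorem 1.* The claims about $G$ are in Lemma S2, and they imply that each $G_{jj}$ is positive definite. Let $\zeta_0\sim\Pi_n$ be the state after step 1. Let $\zeta_j$ and $h_j$ be the state and increment produced by scheme $j$. Each $\zeta_j$ has law $\Pi_n$.

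We claim that, given $\zeta_0$, the law of $(h_1,\dots,h_j)$ is within $o_P(1)$ in total variation of the law defined by

$$\sum_{l\le i}G_{il}h_l=\Delta_i(\zeta_0)+\xi_i,\qquad i\le j,\tag{S5}$$

where the $\xi_i\sim\mathrm N(0,G_{ii})$ are independent. Suppose this holds for $j-1$. By Lemmas S1 and S3(a), for fixed increments,

$$\Delta_j(\zeta_{j-1})=\Delta_j(\zeta_0)-\sum_{l<j}G_{jl}h_l+o_P(1).$$

The law (S5) has a bounded density and a tight mean. By Fubini's theorem, the expansion therefore also holds at the random increments. By Lemma S3(b), the law of $h_j$ given the past is within $o_P(1)$ of $\mathrm N(G_{jj}^{-1}\Delta_j(\zeta_{j-1}),G_{jj}^{-1})$. This proves the claim.

Thus, given $\zeta_0$, the displacement $u'-u$ has asymptotically the law of $BL^{-1}(\Delta+\xi)$. We now average over $x$ given $(\theta,y)$, using Lemmas S2 and S3(a). Since $B$ has rank $d$, the term $BL^{-1}\xi$ is a nondegenerate normal vector. Convolution with it turns weak convergence into convergence in total variation.

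By Lemma S1, $\Delta_0=-I_{\rm obs}u+o_P(1)$. Put $F=BL^{-1}B^T$ and note that $G+\operatorname{cov}(\xi)=L+L^T$. The limiting law of $u'$ given $(\theta,y)$ is then normal, with mean $(I-FI_{\rm obs})u=Ju$ and covariance

$$BL^{-1}(L+L^T-B^TI_{\rm obs}B)L^{-T}B^T=F+F^T-FI_{\rm obs}F^T=I_{\rm obs}^{-1}-JI_{\rm obs}^{-1}J^T.$$

Lastly, Lemma S3(b) applied to the observed likelihood shows that the posterior of $u$ tends to $\mathrm N(0,I_{\rm obs}^{-1})$. ∎

## S3. Interweaving and partial noncentering

*Proof of Theorem 2.* Consider the path $(C,g),(N,h)$, and let $\ell_2$ be the log ratio of its second move. The first move leaves $(x,y)$ unchanged. Hence $e^{\ell_2}=p(y|x')/p(y|x)$, where $x'$ is a function of $x$ that does not involve $y$. It follows that $\mathrm Ee^{\ell_2}=1$. By Lemma S1 and its proof,

$$\ell_2=h^T\Delta_N-\tfrac12h^TI_Nh-h^TG_{NC}\,g+o_P(1).$$

Since $\Delta_N\Rightarrow\mathrm N(0,I_N)$, Fatou's lemma gives $\exp(-h^TG_{NC}\,g)\le1$. This holds for all $g$ and $h$, so $G_{NC}=0$. Thus $L$ is block diagonal in either order, and (3) gives the result. ∎

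*Proof of Theorem 3.* Write $\lambda=\lambda(\theta)$ and $\lambda'=\lambda(\theta')$, where $\theta'=\theta+h/\sqrt n$. The augmented density of (4) is

$$q_W(\alpha,y|\theta)=\frac{p(x|\theta)}{p(x|\lambda)}\,q_N(\alpha,y|\lambda),\qquad x=T_\lambda\alpha.$$

Its log ratio from $\theta$ to $\theta'$ is therefore exactly that of a path with three moves: a centered move from $\theta$ to $\lambda$, a noncentered move from $\lambda$ to $\lambda'$, and a centered move from $\lambda'$ to $\theta'$. The increments are

$$g=\sqrt n(\lambda-\theta),\qquad Wh,\qquad (I-B_NW)h-g,$$

and they are bounded along local sequences. As $G_{CN}=0$, the terms involving $g$ cancel in Lemma S1. We obtain (S3) with $Z=M^T\Delta$ and $H=M^TGM=I_W$, where

$$M=\begin{bmatrix}I-B_NW\\W\end{bmatrix},\qquad G=\operatorname{diag}(I_C,I_N),\qquad B=(I,B_N).$$

Since $BM=I$, Lemma S2 shows that $I_W\succeq I_{\rm obs}$ and that $Z-\Delta_0$ is asymptotically $\mathrm N(0,I_W-I_{\rm obs})$ given $y$. These facts and (S3) are all that the proof of Theorem 1 uses when $k=1$. Hence $J_W=I-I_W^{-1}I_{\rm obs}$.

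Put $M_*=G^{-1}B^TA^{-1}$. From $A=BG^{-1}B^T$ and $BM=BM_*=I$ we get

$$I_W=A^{-1}+(M-M_*)^TG(M-M_*),$$

and $M=M_*$ if and only if $W=W^{\rm opt}$. For this choice $J_W=J_{\rm ASIS}$, so the two samplers have the same limit (2).

The argument is unchanged for a sequence $W_n\to W$. A rounded estimator takes, with high probability, one of a bounded number of local values. A union bound then gives the remark after the theorem. ∎

*Proof of Corollary 1.* At $\theta_0$, the scores of one observation are $s_C=-\partial_x\log p(x|\theta_0)$, $s_N=\partial_x\log p(y|x)$ and $s_0(y)$. By the previous proof, the normalized sum of $(1-w)s_C+ws_N-s_0$ is asymptotically $\mathrm N(0,I_w-I_{\rm obs})$, given the data.

If $J_{\rm ASIS}=0$, this limit is degenerate at $w=I_C/(I_C+I_N)\in(0,1)$. The summands are independent and identically distributed, so they vanish almost surely. Integrating in $x$ gives

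$$\log p(y|x)=\frac{x\,s_0(y)}w+\frac{1-w}w\log p(x|\theta_0)+\log b(y).$$

This is the stated form, with $m=w/(1-w)$ and $t_0=0$.

Conversely, the stated form gives $s_C+ms_N=m\{t(y)-t_0\}$. For $w=m/(1+m)$, the normalized sum is then a function of the data, which forces $I_w=I_{\rm obs}$. By Theorem 3, $A^{-1}=I_{\rm obs}$. ∎

## S4. State space models

Likelihood and posterior asymptotics for such models have been studied by Fuh (2006) and Douc, Olsson and Roueff (2020), among others. We verify the precise conditions we need, using two published results.

**Property S1** (van Handel, 2009, Theorem 4.2). Consider a stationary hidden Markov model with a strictly positive observation density. Suppose the signal converges to its stationary law in total variation from almost every starting point. Then $\bigcap_l\sigma(y_{1:\infty},x_{l:\infty})=\sigma(y_{1:\infty})$ up to null sets.

**Property S2** (Whittle, 1960). Let $\xi$ have independent centered components with eighth moments at most $c$. Then $\mathrm E(a^T\xi)^4\le C\|a\|^4$ and $\mathrm E(\xi^TM\xi-\mathrm E\xi^TM\xi)^4\le C\{\operatorname{tr}(M^TM)\}^2$, where $C$ depends only on $c$.

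The proof of Theorem 4 also needs the following lemma.

**Lemma S4.** *For each fixed vector $e$ there is a constant to which $n^{-1}\operatorname{var}(e^TS_C|y)$ converges in $L^1(P_{\theta_n})$ whenever $\theta_n\to\theta_0$.*

*Proof.* Extend the stationary process to time $0$. The variables $u_t=e^T\nabla_\theta\log p(x_t|x_{t-1},\theta)$ are stationary martingale differences with moments of all orders. Fix $m$ and let $N=\lfloor n/m\rfloor$. For $i\le N$, let $U_i$ be the sum of the $u_t$ over $(i-1)m<t\le im$, and let $Y_i$ be the observations at these times. As $\|e^TS_C-\sum_iU_i\|_2$ is bounded in $n$, we may replace $e^TS_C$ by $\sum_iU_i$.

Let $f_i$ and $w_i$ be the mean and variance of $U_i$ given $(Y_i,x_{(i-1)m},x_{im})$, and let $g_i=\mathrm E(U_i|Y_i)$. The $U_i$ are independent given $y$ and $x_0,x_m,\dots,x_{Nm}$. Hence

$$\operatorname{var}\Big(\sum_iU_i\Big|y\Big)=\mathrm E\Big(\sum_iw_i\Big|y\Big)+\operatorname{var}\Big(\sum_i(f_i-g_i)\Big|y\Big).$$

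The maximal correlation of the process $(x_t,\epsilon_t)$ across a gap of $s$ time steps is at most $|\phi|^s$. So any stationary sequence $F_i$ of functions of the blocks satisfies $\operatorname{var}(\sum_iF_i)\le CN\operatorname{var}(F_1)$, with $C$ independent of $m$ and of $\theta$ near $\theta_0$. It follows that

$$\limsup_n\mathrm E_{\theta_n}\big|n^{-1}\operatorname{var}(e^TS_C|y)-c_m\big|\le C\delta_m,\tag{S6}$$

where $c_m=\mathrm E_{\theta_0}w_1/m$ and $\delta_m=\mathrm E_{\theta_0}(f_1-g_1)^2/m$.

In (S6) we used the continuity in $\theta$ of $\mathrm E_\theta U_1^2$, $\mathrm E_\theta f_1^2$ and $\mathrm E_\theta g_1^2$. The last two are integrals of $(\int U_1p_\theta)^2/\int p_\theta$, where $p_\theta$ is the density of the block and the inner integrals run over the states not conditioned on. Near $\theta_0$ this integrand is dominated by the integrable function $\int\sup_\theta U_1^2p_\theta$, so continuity follows by dominated convergence.

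If $\delta_m\to0$, then (S6) shows that $(c_m)$ is Cauchy and the lemma follows. It remains to prove this. Work under $\theta_0$, put $X=(x_0,x_1)$, and for $l\ge2$ define

$$\beta_l=\mathrm E\|\mathrm P(X\in\cdot\,|y_{1:l},x_l)-\mathrm P(X\in\cdot\,|y_{1:l})\|_{\rm TV}.$$

The first conditional law is also the law given $(y_{1:\infty},x_{l:\infty})$. The two densities therefore form a reverse and a forward martingale with values in $L^1(\mathbb R^2)$. By Property S1 both converge in mean to the density given $y_{1:\infty}$. Hence $\beta_l\to0$.

Let $m>2l$ and $X'=x_{l:m+1-l}$. Given $(Y_1,X')$, the states $x_0$ and $x_m$ are independent. By the Markov property and time reversibility, each of their conditional laws is on average within $\beta_l$ of a law that depends on $Y_1$ alone. Replacing them by these laws changes the joint law by at most $2\beta_l$ in total variation.

Let $F$ be a function of $X'$ with $|F|\le M$, and put $H=\mathrm E(F|Y_1,x_0,x_m)-\mathrm E(F|Y_1)$. Then $\mathrm EH^2=\mathrm E[H\{F-\mathrm E(F|Y_1)\}]$. The last integrand is bounded by $4M^2$ and has mean zero under the modified law. Thus $\mathrm EH^2\le16M^2\beta_l$.

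Take $F$ to be $m^{-1/2}\sum_{l<t\le m+1-l}u_t$, truncated at $\pm M$. By Burkholder's inequality the untruncated variable has a bounded fourth moment, so the truncation error in $L^2$ is at most $C/M$. The omitted terms contribute $O(\sqrt{l/m})$. Therefore

$$\limsup_m\sqrt{\delta_m}\le4M\sqrt{\beta_l}+C/M.$$

Let $l\to\infty$ and then $M\to\infty$. ∎

*Proof of Theorem 4.* **Condition (A3).** Write $x=\mu\mathbf 1+e^\nu R_\phi z$. Here $R_\phi^{-1}$ is lower bidiagonal, with diagonal $(\sqrt{1-\phi^2},1,\dots,1)$ and subdiagonal $-\phi$. Near $\theta_0$, the matrices $R_\phi^{\pm1}$ and their derivatives have norms bounded uniformly in $n$.

Each entry of $S_C$, $D_CS_C$ and $D_NS_C$ has the form $c+a^Tz+z^TMz$ with $\|a\|=O(\sqrt n)$ and $\|M\|=O(1)$. Its variance is therefore $O(n)$. The AR(1) likelihood gives $-n^{-1}\mathrm ED_CS_C\to I_C$. Differentiating $\mathrm ES_C=0$ at fixed $z$ gives $\mathrm ED_NS_C=0$.

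Let $v_t=\nabla_\theta x_t$ at fixed $z$. Then $S_N=\sum_tv_tV'(\epsilon_t)$, and

$$D_CS_N=\sum_t(D_Cv_t)V'(\epsilon_t),\qquad D_NS_N=\sum_t(D_Nv_t)V'(\epsilon_t)-\sum_tv_tv_t^TV''(\epsilon_t).$$

The vectors $v_t$ and their derivatives are affine in $z$, with uniformly bounded moments. Also $\mathrm EV'(\epsilon_t)=0$ and $\mathrm EV''(\epsilon_t)=\iota$. Given $z$, the three sums thus have means $0$, $0$ and $-\iota\sum_tv_tv_t^T$, and their expected conditional variances are $O(n)$.

The entries of $\sum_tv_tv_t^T$ are quadratics in $z$ of the type above. Up to a geometrically small boundary term,

$$v_t=\Big(1,\ \sigma_\eta\sum_{j}\phi^jz_{t-j},\ \sigma_\eta\sum_{j}j\phi^{j-1}z_{t-j}\Big)^T.$$

Summing the series gives $n^{-1}\iota\sum_t\mathrm Ev_tv_t^T\to I_N$.

**Condition (A2).** The noise density is bounded, so we may differentiate under the integral. This gives the Fisher and Louis identities

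$$S_0=\mathrm E(S_C|y),\qquad\nabla_\theta S_0=\mathrm E(D_CS_C|y)+\operatorname{var}(S_C|y).$$

Together with Lemma S4 and polarization, they give the required tightness and convergence, with $I_{\rm obs}=\lim n^{-1}\operatorname{var}(S_0)$.

For positive definiteness, let $Q_j=(n-j)^{-1}\sum_{t>j}(y_t-y_{t-j})^2-2\operatorname{var}(\epsilon_1)$ and $Q=(\bar y-\mathrm E\epsilon_1,Q_1,Q_2,Q_4)$. The mean of $Q$ is

$$q(\theta)=\big(\mu,\ 2\sigma_\eta^2/(1+\phi),\ 2\sigma_\eta^2,\ 2\sigma_\eta^2(1+\phi^2)\big).$$

Fix $\bar\phi\in(|\phi_0|,1)$ and let $\Theta_1=\{|\phi|\le\bar\phi,\ |\nu-\nu_0|\le1\}$. On $\Theta_1$, by inspection and Property S2,

$$\|q(\theta)-q(\theta_0)\|\ge c\|\theta-\theta_0\|,\qquad\mathrm E_\theta\|Q-q(\theta)\|^4\le Cn^{-2}.\tag{S7}$$

The Cramér–Rao inequality for $Q$ now shows that $I_{\rm obs}$ is positive definite.

**Condition (A1).** Since $|1-\phi e^{i\omega}|\ge|\sin\omega|$, the spectral density of $x_t-x_{t-j}$ for $j=2,4$ is at most $C\sigma_\eta^2$, uniformly in $\phi$. By Property S2, for all $\theta$,

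$$\mathrm E_\theta(Q_j-\mathrm E_\theta Q_j)^4\le C(1+\sigma_\eta^2)^4n^{-2},\qquad j=2,4.$$

Outside $\Theta_1$, the mean of $(Q_2,Q_4)$ is at distance at least $c(1+\sigma_\eta^2)$ from its value at $\theta_0$.

Let $F_n=\{\|Q-q(\theta_0)\|\le r/\sqrt n\}$, so that $P_{\theta_0}(F_n^c)\le Cr^{-4}$. Outside $\Theta_1$, $P_\theta(F_n)=O(n^{-2})$ uniformly. On $\Theta_1$, (S7) gives $P_\theta(F_n)\le C\|t\|^{-4}$ whenever $\|t\|\ge2r/c$. The prior is proper and bounded near $\theta_0$, and $d\le3$. Hence, for large $R$,

$$\int_{\|t\|>R}\pi(\theta)P_\theta(F_n)\,dt\le C/R+O(n^{-1/2}).$$

By (S2),

$$\Pi_n(\|t\|>R)\le Cr^{-4}+P_{\theta_0}(N_n<\delta)+\delta^{-1}\{C/R+O(n^{-1/2})\}.$$

As $1/N_n$ is tight, (A1) follows. The same proofs apply when some coordinates are held fixed. ∎

## S5. Unknown scale parameter

The spectrum of $\Lambda$ lies in $[(1-|\phi|)^2,(1+|\phi|)^2]$, and $\Lambda$ differs in two entries from a Toeplitz matrix. By Szegő's theorem, averages of continuous functions of the eigenvalues $s_i$ of $\Gamma$ converge to the corresponding averages of $s=s_\gamma(\omega)$ over $\omega$. We denote the latter by $\langle\cdot\rangle$.

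Write $p=p(x|\theta_0)$. For a $C^1$ vector field $v(x)$, define

$$S_v=U_v+\sum_tv_tV'(\epsilon_t),\qquad U_v=S_C+\operatorname{div}(pv)/p.$$

The score of a data-free scheme is $S_v$ with $v=(\partial_\theta T_\theta)\circ T_\theta^{-1}$. Conditioning on $x$ gives $\mathrm ES_v^2=\mathrm EU_v^2+\iota\,\mathrm E\|v\|^2$. Up to normalization, minimizing this over $v$ is the variational problem that defines the Hellinger–Kantorovich metric (Liero, Mielke and Savaré, 2018). Here it has an explicit solution.

**Lemma S5.** *We have $n^{-1}\min_v\mathrm ES_v^2\to2m_1(\gamma/2)$, and $I_{\rm obs}\le2m_1(\gamma/2)$.*

*Proof.* Let $\tilde x=x-\mu\mathbf 1$, $\Sigma=\sigma_\eta^2\Lambda^{-1}$, $M=(\Sigma+2\iota^{-1}I)^{-1}$ and $f=\tilde x^TM\tilde x-\operatorname{tr}(M\Sigma)$. Since $S_C=\tilde x^T\Sigma^{-1}\tilde x-n$, Gaussian moment formulas give

$$\mathrm E(fS_C)=\mathrm Ef^2+\iota^{-1}\mathrm E\|\nabla f\|^2=2\operatorname{tr}(M\Sigma)=:t_n,$$

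and $t_n/n\to2m_1(\gamma/2)$.

If $\mathrm ES_v^2<\infty$, then $fpv$ and its divergence are integrable, so the divergence integrates to zero. Hence $t_n=\mathrm E(fU_v)+\mathrm E(v^T\nabla f)$. The Cauchy–Schwarz inequality gives $t_n^2\le t_n\,\mathrm ES_v^2$. Equality holds for $v=\nabla f/\iota$, where $U_v=f$.

For this $v$, integration by parts in $x$ gives $\mathrm E(S_v|y)=S_0$. Thus $\mathrm ES_0^2\le t_n$. ∎

*Proof of Theorem 5.* By Theorems 2 and 4,

$$1-J_{\rm ASIS}=I_{\rm obs}\{1/2+(1-\phi^2)/\gamma\},$$

so (7) follows from Lemma S5.

Now let the noise be Gaussian, and rescale it to have unit variance. Consider the transformation in (6) for any $a$ and any $C$ that is a function of $\Lambda$, with eigenvalues $C_i$. Its score is

$$S=S_C+na+a\{x-\mu\mathbf 1-C(y-\mu\mathbf 1)\}^T\nabla_x\log p(x,y|\theta).$$

At $\theta_0$, in an eigenbasis of $\Lambda$, the coordinates of $y-\mu\mathbf 1$ and $x-\mu\mathbf 1$ are $g_i/\sqrt{1-s_i}$ and $s_ig_i/\sqrt{1-s_i}+\sqrt{s_i}\,e_i$. The $g_i$ and $e_i$ are independent standard normal, and the gradient has coordinates $-e_i/\sqrt{s_i}$. Substitution gives

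$$S=\sum_i\big\{s_i(g_i^2-1)+(1-s_i-a)(e_i^2-1)+\beta_ig_ie_i\big\},\qquad\beta_i=\frac{2s_i(1-s_i)-a(s_i-C_i)}{\sqrt{s_i(1-s_i)}}.$$

Thus $S_0=\sum_is_i(g_i^2-1)$ and $I_{\rm obs}=2m_2$, which gives the formula for $J_{\rm ASIS}$. For the two choices of $(a,C)$ considered below,

$$n^{-1}\mathrm ES^2\to2m_2+2\langle(1-s-a)^2\rangle+\langle\beta^2\rangle.\tag{S8}$$

Condition (A3) holds with this limit. Indeed, $S$ and $DS$ are Gaussian quadratic forms with uniformly bounded matrices, so their variances are $O(n)$. Also $\mathrm E_\theta S=0$, $\mathrm E_\theta DS=-\mathrm E_\theta S^2$, and $n^{-1}\mathrm E_\theta S^2$ is Lipschitz near $\theta_0$ uniformly in $n$.

For the choice (6), $\beta_i=0$ and $a\to1-m_1$. The limit (S8) is then $4m_2-2m_1^2$, and Theorem 1 gives

$$J_{\rm BSR}=\frac{m_2-m_1^2}{2m_2-m_1^2}=\frac{b-\kappa}{2b-\kappa}<\frac12.$$

By Theorem 3, ASIS corresponds to $C=0$ and $a=W^{\rm opt}\in(0,1)$. In that case (S8) is at least $4m_2-2m_1^2$. Equality would require both $a=1-m_1$ and $a=2(1-s)$ almost everywhere. Averaging the second condition gives $a=2a$, which is impossible. Hence $J_{\rm BSR}<J_{\rm ASIS}$. ∎

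*Proof of Theorem 6.* If $\sum_jc_j=1$, then $\sum_jc_jS_j=S_v$, where $v$ is the same linear combination of the vector fields of the schemes. By Lemmas S2 and S5 and uniform integrability,

$$c^TGc\ge2m_1(\gamma/2)(\mathbf 1^Tc)^2\quad\text{for all }c\in\mathbb R^k.$$

Take $c=L^{-1}\mathbf 1$ and $F=\mathbf 1^Tc$. Then

$$F=c^TLc\ge\tfrac12c^TGc\ge m_1(\gamma/2)F^2.$$

By (3), $1-J=FI_{\rm obs}\le I_{\rm obs}/m_1(\gamma/2)$. For Gaussian noise, use $m_1(\gamma/2)\ge m_1(\gamma)/2$ and $I_{\rm obs}=2m_2(\gamma)\le2m_1(\gamma)\gamma/(1-|\phi|)^2$. ∎

## S6. Extensions

*Proof of Corollary 2.* A move of scheme $j$ has likelihood ratio $p(x^j|\tilde x^{j-1})/p(x^j|x^{j-1})$, where the new value $\tilde x^{j-1}$ is a function of $x^0,\dots,x^{j-1}$. A preceding move of a scheme $i<j$ changes neither $x^{j-1}$ nor $x^j$. It replaces the earlier levels by functions of themselves. The ratio therefore still has mean one given $x^0,\dots,x^{j-1}$. The proof of Theorem 2 now gives $G_{ji}=0$, and (3) gives the result. ∎

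*Proof of Theorem 7.* Work in $L^2$ of the joint posterior of $(\theta,x)$, and let $f$ have mean zero and unit variance. The step of scheme $j$ is a conditional expectation $P_j$. Put $Q_j=I-P_j$, and let $K$ and $\bar K$ be the interwoven and mixture operators on functions of $\theta$. For such functions $w$ and $g$, with $a=Q_1g$ and $b=Q_2g$,

$$\langle w,(I-K)g\rangle=\langle w,(I-P_1P_2)g\rangle=\langle Q_1w,a-b\rangle+\langle Q_2w,b\rangle,$$

$$\langle w,(I-\bar K)w\rangle=\tfrac12(\|Q_1w\|^2+\|Q_2w\|^2).$$

For $\delta>0$, let $g=(\delta+I-K)^{-1}f$ and $\tau_\delta=\langle f,g\rangle$. Define $\bar\tau_\delta$ from $\bar K$ in the same way. Then

$$\tau_\delta=\delta\|g\|^2+\|a\|^2+\|b\|^2-\langle a,b\rangle.\tag{S9}$$

The right side of (S9) is at least $\langle g,(\delta+I-\bar K)g\rangle$. By the Cauchy–Schwarz inequality, $\tau_\delta^2\le\bar\tau_\delta\tau_\delta$, so $\tau_\delta\le\bar\tau_\delta$.

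The right side of (S9) is also at least $\delta\|g\|^2+\tfrac12(\|a-b\|^2+\|b\|^2)$. Since

$$\langle w,f\rangle=\delta\langle w,g\rangle+\langle Q_1w,a-b\rangle+\langle Q_2w,b\rangle,$$

the Cauchy–Schwarz inequality gives

$$\langle w,f\rangle^2\le\tau_\delta\,\langle w,\{\delta+4(I-\bar K)\}w\rangle.$$

Choosing $w=\{\delta+4(I-\bar K)\}^{-1}f$ yields $\bar\tau_{\delta/4}/4\le\tau_\delta$.

Finally, $\tau_\delta=\sum_{t\ge0}(1+\delta)^{-t-1}\langle f,K^tf\rangle\to(\mathrm{IF}_{\rm int}+1)/2$ as $\delta\to0$, and likewise $\bar\tau_\delta\to(\mathrm{IF}_{\rm mix}+1)/2$. ∎
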